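\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\RG}{\textsc{RetryGreedy}}

\title{The Limits of Randomization: Nearly Tight Bounds for\\ Adaptive Submodular Maximization with a $k$-System Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive submodularity is meant to carry the guarantees of submodular optimization over to sequential decisions under uncertainty. We show that this transfer fails for non-monotone maximization with a $k$-system constraint. The best previous policy for this problem has approximation ratio $k+2\sqrt{k+1}+2$, while the known lower bounds are $k+\mathcal{O}(1)$. We prove that every randomized policy with subexponentially many queries has ratio at least $k+\Omega(\log k/\log\log k)$, even if it knows the utility function and the prior completely. We complement this with short proofs that $k+\ln k+\mathcal{O}(1)$ is achievable under the adaptive setting and that $k+\mathcal{O}(1)$ is achievable under the non-adaptive setting. The optimal adaptive ratio is therefore $k+(\log k)^{1-o(1)}$, and it exceeds the optimal non-adaptive ratio by an unbounded amount.
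\end{abstract}

\section{Introduction}

Many selection tasks, including sensor placement, data summarization and social advertising, have utilities with diminishing returns. Given a ground set $\N$ of $n$ elements, such a task has the form
\begin{equation}\label{pb:basic}
\max\{f(S): S\in\I\},
\end{equation}
where $f$ is a non-negative submodular function and $\I\subseteq 2^{\N}$ describes the constraint. We consider $k$-system constraints, which include intersections of $k$ matroids, $k$-matchoids and $k$-extendible systems. For monotone $f$, the greedy algorithm has approximation ratio $k+1$ \citep{fisher1978}, and polynomially many queries cannot beat $k+1/2$ \citep{feldman2017}. For non-monotone $f$ the leading term is also $k$ \citep{feldman2017}, so the remaining question is how much must be added to it.

In many applications each element has a random state, which is observed only after the element is selected. \citet{golovin2011a} introduced adaptive submodularity for this situation. For monotone utilities the greedy ratio $k+1$ survives unchanged \citep{golovin2011b}. For non-monotone utilities, \citet{han2021} used randomization to obtain the ratio $(1+\sqrt{k+1})^2$, which is within an additive constant of their non-adaptive ratio $(1+\sqrt k)^2$. These results suggest that uncertainty costs at most an additive constant. They leave two problems open. What is the optimal ratio under the adaptive setting? Can every non-adaptive guarantee be matched, up to an additive constant, by an adaptive policy?

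In this paper, we determine the second-order term of the optimal adaptive ratio up to a factor of $\mathcal{O}(\log\log k)$, and we answer the second question in the negative. Our contributions are as follows.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:lower}) is that every randomized policy with at most $2^{n/(4k^2)}$ independence queries has ratio at least $k+\Omega(\log k/\log\log k)$. The policy may know the utility function and the prior, and may use unlimited computation. The utility is both adaptive submodular and pointwise submodular. As far as we know, no lower bound of the form $k+\omega(1)$ was previously available for this problem.
\item We show that the lower bound is nearly tight. Allowing the policy of \citet{han2021} to reconsider discarded elements gives the ratio $k+\ln k+\mathcal{O}(1)$, even without pointwise submodularity (Theorem~\ref{thm:upper}).
\item We show that the lower bound is caused by uncertainty. If the realization is known, then a ratio arbitrarily close to $k+2+1/k$ is achievable with polynomially many queries (Theorem~\ref{thm:known}).
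\end{itemize}
The two upper bounds are short adaptations of existing techniques, and we include them to calibrate the lower bound. Complete proofs of all our results are given in the appendices.

\section{Related Work}

\textbf{Non-Adaptive Algorithms:} \citet{gupta2010} obtained a ratio of about $3k$ for Problem~\eqref{pb:basic}. This was reduced to $k+\mathcal{O}(\sqrt k)$ by \citet{feldman2017,feldman2020} and to $(1+\sqrt k)^2$ by \citet{han2021}. Recently, \citet{aggarwal2026} obtained $k+(1+o(1))\ln k$, even in a single random-order pass.

\textbf{Adaptive Algorithms:} Non-monotone adaptive problems were studied by \citet{gotovos2015} for a cardinality constraint and by \citet{amanatidis2020} for a knapsack constraint. For $k$-systems, the policy of \citet{han2021} assumes pointwise submodularity, and \citet{tang2021} removed this assumption at the price of the ratio $2k+4$. Table~\ref{tab:overview} collects the bounds closest to ours.

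\textbf{Lower Bounds:} \citet{badanidiyuru2014} proved a lower bound of $k-\epsilon$ for $k$-systems, and \citet{feldman2017} raised it to $(1-e^{-1/k})^{-1}-\epsilon$. \citet{aggarwal2026} proved a bound of $k+1-\epsilon$ for non-monotone functions when both memory and queries are limited. None of these constructions uses random states. The hardness results of \citet{golovin2011a} concern utilities that are not adaptive submodular, and those of \citet{esfandiari2021} concern policies with few rounds of observation.

Our construction borrows four ideas. Large independent sets are hidden at random, as in the query lower bounds above. Load accumulates along a shrinking chain of sets, as in the lower bound of \citet{azar1995} for online load balancing. The non-monotone term resembles the directed-cut instances of \citet{vondrak2013}. The states use the secret sharing scheme of \citet{shamir1979}. The main new ingredient is a fixed $k$-system, open to queries about any set, that plays the role of the online adversary (Sections~\ref{sec:profiles} and~\ref{sec:system}).

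\begin{table}[t]
\caption{Non-monotone submodular maximization with a $k$-system constraint}
\label{tab:overview}
\begin{center}\small
\begin{tabular}{llcc}
\toprule
Bound & Source & Ratio & Adaptive?\\
\midrule
Upper & \citet{han2021} & $k+2\sqrt k+1$ & $\times$\\
Upper & \citet{aggarwal2026} & $k+(1+o(1))\ln k$ & $\times$\\
Upper & Theorem~\ref{thm:known} & $k+2+1/k+\epsilon$ & $\times$\\
Lower & \citet{feldman2017} & $k+1/2$ & both\\
\midrule
Upper & \citet{han2021} (pointwise submodular) & $k+2\sqrt{k+1}+2$ & $\surd$\\
Upper & \citet{tang2021} & $2k+4$ & $\surd$\\
Upper & Theorem~\ref{thm:upper} & $k+\ln k+\mathcal{O}(1)$ & $\surd$\\
\textbf{Lower} & \textbf{Theorem~\ref{thm:lower}} & $k+\Omega(\log k/\log\log k)$ & $\surd$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries and Notations}

We write $[t]=\{1,\dots,t\}$, $(t)_+=\max\{t,0\}$ and $S+e=S\cup\{e\}$. An \emph{independence system} is a non-empty family $\I\subseteq2^{\N}$ closed under taking subsets. A \emph{base} of $Y\subseteq\N$ is an inclusion-maximal subset of $Y$ that belongs to $\I$. The \emph{rank} $r$ is the largest size of a set in $\I$.

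\begin{definition}[$k$-system]
An independence system is a $k$-system if $|S'|\le k|S|$ whenever $S$ and $S'$ are bases of the same set.
\end{definition}

\subsection{Non-adaptive Setting}
Let $f(e\mid S)=f(S+e)-f(S)$. The function $f$ is \emph{submodular} if $f(e\mid S)\ge f(e\mid S')$ for all $S\subseteq S'$ and $e\notin S'$. An algorithm accesses $f$ by value queries and $\I$ by independence queries.

\subsection{Adaptive Setting}
A \emph{realization} $\phi:\N\to Z$ assigns a state to every element, and the true realization $\Phi$ is drawn from a known prior. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)$. We write $\phi\sim\psi$ if $\phi$ extends $\psi$, and we only consider those $\psi$ with $\Pr[\Phi\sim\psi]>0$. For a utility $f:2^{\N}\times Z^{\N}\to\mathbb{R}_{\ge0}$, let
\[
\Delta(e\mid\psi)=\E\big[f(\dom(\psi)+e,\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi\big].
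\]

\begin{definition}
The utility $f$ is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi'$ extends $\psi$ and $e\notin\dom(\psi')$. It is pointwise submodular if $f(\cdot,\phi)$ is submodular for every $\phi$ in the support of the prior.
\end{definition}

A \emph{policy} $\pi$ selects elements one by one, irrevocably, and observes the state of each selected element. It must keep the selected set in $\I$. Its expected final utility is $f_{\avg}(\pi)$, and $\pi_{\opt}$ is a policy maximizing this quantity for the given instance. An adaptive algorithm implements a policy, and may make queries about arbitrary sets and partial realizations at any time. Its \emph{ratio} on an instance is $f_{\avg}(\pi_{\opt})/f_{\avg}(\pi)$. Finally, $\pi@\pi'$ runs $\pi$, then runs $\pi'$ as if from the start, and selects the union of the two sets.

\section{A Lower Bound under the Adaptive Setting}\label{sec:lower}

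The realization in our instance hides a root-to-leaf path $v_0,\dots,v_L$ in a tree of depth $L=\Theta(\log k/\log\log k)$. The path determines nested regions $A_{v_0}\supset\dots\supset A_{v_L}$ of the ground set. To learn $v_j$, a policy must select a further $\Omega(1/k)$ fraction of $A_{v_{j-1}}$, and these selections fall into $A_{v_L}$ at the same rate. Once it knows $v_j$, the policy can identify a useful part $F_{v_j}$ of $A_{v_{j-1}}\setminus A_{v_j}$. However, the constraint charges the earlier selections against the capacity of $F_{v_j}$, so the policy must continue inside $A_{v_j}$ to use up its budget. In the end it holds an $\Omega(L/k)$ fraction of $A_{v_L}$, and this destroys an $\Omega(L/k)$ fraction of its utility.

The difficulty lies in the constraint. It cannot depend on the hidden path or on the order of the selections, and it must be a $k$-system. We first design it for load vectors, and then turn it into a set system.

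\subsection{Admissible Load Profiles}\label{sec:profiles}

Fix $\theta=10^{-2}$, $c=10^{-3}$ and $y=10^{-5}$. For an integer $L\ge1$, put
\[
\Lambda=L/y,\quad Q=\Lambda/y,\quad J=Q^2,\quad \lambda=Q^{-3},\quad D=Q^6,\quad \alpha_j=D^{-j},\quad \eta=D^{-L}.
\]
Given a large integer $k$, let $L$ be the largest integer for which $k\eta\ge2$. Then $L=\Theta(\log k/\log\log k)$. We will use
\begin{equation}\label{eq:param}
\Lambda/\sqrt J=\Lambda\lambda J=y,\qquad \Lambda J/D=\lambda y,\qquad yD\ge20\Lambda,\qquad \eta\le\alpha_j/D\le y\alpha_j/20\quad(j<L).
\end{equation}

Take a rooted tree in which each node of depth $j$ has $M_j$ children, where
\[
M_L=0,\qquad M_{j-1}=10^3kL\Lambda^2D^{M_j+3L}\quad(j\in[L]).
\]
Nodes of depth less than $L$ are \emph{internal}. For a node $v$ of depth $j$, we write $v_0,\dots,v_j=v$ for the path from the root to $v$.

A \emph{type} $\omega$ assigns a label $\omega_u\in[D]$ to every non-root node $u$. Let $\Omega$ be the set of types and let $\mu$ be the uniform probability measure on $\Omega$. Set $A_{\mathrm{root}}=\Omega$. Each child $u$ of a node $v$ splits $A_v$ into three parts:
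\[
A_u=\{\omega\in A_v:\omega_u=1\},\quad F_u=\{\omega\in A_v:2\le\omega_u\le\theta D+1\},\quad K_u=A_v\setminus(A_u\cup F_u).
\]
If $v$ has depth $j$, then $\mu(A_v)=\alpha_j$, $\mu(F_u)=\theta\alpha_j$ and $\mu(K_u)\ge\alpha_j/2$. With $R_v=F_{v_1}\cup\dots\cup F_{v_j}$, the sets $R_v,K_{v_1},\dots,K_{v_j},A_v$ partition $\Omega$. For every leaf $\ell$ we have
\[
\mu(R_\ell)=B:=\theta\sum\nolimits_{j<L}\alpha_j\in[\theta,2\theta].
\]

Let $v$ be internal. Split $A_v$, and also $K_v$ if $v$ is not the root, according to the vector of labels of all children of $v$. We call the resulting classes \emph{$v$-cells}. Each has measure at most $\eta$. For a child $u$ of $v$, the sets $A_u,F_u,K_u$ are unions of $v$-cells.

For a function $x$ on types and a set $Y$ of types, let $x(Y)=\int_Yx\,d\mu$, $\avg_Y(x)=x(Y)/\mu(Y)$ and $|x|=x(\Omega)$. A \emph{profile} is a function $x:\Omega\to\{0,\eta,2\eta,\dots,\Lambda\}$.

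\begin{definition}\label{def:slack}
Let $x$ be a profile and let $v$ be an internal node of depth $j$. The node $v$ is \emph{armed} if $\avg_C(x)\ge iy$ for every $i\in[j]$ and every $v_i$-cell $C$. In particular, the root is always armed. The \emph{slack} of $v$ is
\[
\sigma_v(x)=B-x(R_v)-\beta_j,\qquad\text{where}\quad \beta_j=\sum\nolimits_{i\in[j]}iy\,\mu(K_{v_i})+jy\alpha_j.
\]
Let $\nu_v$ be the function on $A_v$ that equals $\avg_C(x)-jy$ on each $v$-cell $C\subseteq A_v$, and let $\xi_v=(\nu_v-1)_+$. For a set $P$ of exactly $J$ children of $v$, define
\[
T_{v,P}(x)=\int_{A_v\setminus\bigcup_{u\in P}A_u}\xi_v\cdot\Big(1+\lambda\sum_{u\in P}\one_{F_u}\Big)d\mu,\qquad T_v(x)=\max_PT_{v,P}(x).
\]
\end{definition}

\begin{definition}\label{def:adm}
A profile $x$ is \emph{admissible} if $|x|\le B$ and every armed internal node $v$, of depth $j$, satisfies
\begin{equation}\label{eq:adm}
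\sigma_v(x)\ge c\alpha_j\qquad\text{and}\qquad\sigma_v(x)\ge T_v(x)+c\alpha_j/2.
\end{equation}
Let $\X$ be the set of admissible profiles. A type $\omega$ is \emph{blocked} for $x\in\X$ if $x+\eta\one_{\{\omega\}}\notin\X$.
\end{definition}

The first inequality in \eqref{eq:adm} performs the charging described above. Once load has been spread evenly enough to arm $v$, the spread amount $\beta_j$ is deducted from the capacity of $R_v$. The second inequality limits concentrated load, which prevents two siblings from being nearly full at once. The small bonus in $T_{v,P}$ forces a nearly full child $u$ into the maximizing set $P$, so that the second inequality does not block $A_u$.

Decreasing a profile cannot arm a node, decrease a slack or increase $T_v$. Hence $\X$ is down-closed. The following lemma is the core of the construction. It says that a profile blocks no more of any $R_\ell$ than its own mass.

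\begin{lemma}\label{lma:block}
For every $x\in\X$ and every leaf $\ell$, the types in $R_\ell$ that are blocked for $x$ have measure at most $|x|$.
\end{lemma}

\subsection{The $k$-System}\label{sec:system}

Let $\kappa=k-1$, and let $\Gamma=\{0,1\}^{\X}$ carry the uniform probability measure. For $a\in\X$, let $\Gamma_a^0$ and $\Gamma_a^1$ be the two halves of $\Gamma$ defined by coordinate $a$. Everything so far depends only on $k$. Let $m$ be a large multiple of $12|\Omega||\Gamma|/\eta$. In this section and its proofs, $o(1)$ refers to $m\to\infty$ with $k$ fixed.

The ground set is the disjoint union $\N=H\cup V$ with $|H|=|V|=2\kappa m$, so $n=4\kappa m$. The elements of $H$ are divided equally among the types in $\Omega$, and those of $V$ among the points of $\Gamma$, which we also call types. Let $H(Y)$ be the set of elements with types in $Y\subseteq\Omega$. A set $S\subseteq\N$ has loads $x_S:\Omega\to[0,2\kappa]$ and $z_S:\Gamma\to[0,2\kappa]$. The load of a type is the number of its elements in $S$, multiplied by $|\Omega|/m$ or $|\Gamma|/m$ respectively. Thus $x_S(Y)=|S\cap H(Y)|/m$ and $|z_S|=|S\cap V|/m$. The \emph{profile of $S$} is $\bar x_S=\min\{\Lambda,\eta\lfloor x_S/\eta\rfloor\}$.

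\begin{definition}\label{def:public}
A set $S$ is \emph{compatible} with $a\in\X$ if $\min\{z_S(\Gamma_a^0),z_S(\Gamma_a^1)\}\le1/3$. It is \emph{public} if
\begin{enumerate}
\item[(i)] $|x_S|\le B$, $\;|x_S|+|z_S|\le B+1$, $\;\int(x_S-\Lambda)_+\,d\mu\le\eta$, and
\item[(ii)] $S$ is compatible with some $a\in\X$ such that $\bar x_S\le a$.
\end{enumerate}
\end{definition}

The public sets form a down-closed family $\mathcal{P}$, and every $S\in\mathcal{P}$ satisfies
\begin{equation}\label{eq:round}
\int(x_S-\bar x_S)\,d\mu\le2\eta.
\end{equation}
Condition (ii) acts as a commitment. A set with many elements of $V$ is compatible with only $\mathcal{O}(k)$ profiles, so a policy must nearly decide what it will take from $H$ before it takes much of $V$.

We now add hidden independent sets. Split the elements of each type into pairs, and let $W$ contain one element of each pair, chosen uniformly and independently. For a leaf $\ell$, let $O_\ell=W\cap(H(R_\ell)\cup V)$, so that $|O_\ell|=\kappa(B+1)m$. Define
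\[
\I_W=\mathcal{P}\ \cup\ \{S\subseteq W:|S|\le(B+1)m\}\ \cup\ \bigcup\nolimits_\ell2^{O_\ell}.
\]

\begin{lemma}\label{lma:system}
Every set of at most $\eta m$ elements is public, and $(\N,\I_W)$ is a $k$-system for every choice of $W$.
\end{lemma}

\subsection{The Utility Function and the Prior}

For a leaf $\ell$ with path $v_0,\dots,v_L$, let $b_j=jy\,\mu(K_{v_j})+6\eta$. This number does not depend on $\ell$, and $b_jm$ is an integer. Define
\begin{align*}
h_\ell(x)&=|x|-\sum\nolimits_{j\in[L]}\big(x(K_{v_j})-b_j\big)_+,\\
f_\ell(S)&=h_\ell(x_S)+\frac12|z_S|-\frac12\Big(|z_S|-\frac56\Big)_+\cdot\frac{\avg_{A_\ell}(x_S)}{2\kappa}.
\end{align*}
So $K_{v_j}$ stops contributing at mass $b_j$, and elements selected from $H(A_\ell)$ reduce the value of $V$.

The states must reveal a node by the time it affects marginal gains, but not much earlier. Take a prime $q\in(n,2n]$. Identify the elements with distinct non-zero members of $\mathbb{F}_q$, and the leaves with distinct members of $\mathbb{F}_q$. Give each non-root node $u$ a fixed mask $\chi_u:\N\to\mathbb{F}_q$. The distribution $\mathcal{D}$ draws a uniform leaf $\ell=v_L$ and then makes the following independent choices.
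\begin{itemize}
\item For each $j\in[L]$, draw a uniform polynomial $p_j$ of degree less than $(b_j-\eta)m$. Each $e\in H(K_{v_j})$ gets the state $p_j(e)+\chi_{v_j}(e)$.
\item Draw a uniform polynomial $p_0$ of degree at most $3m/4$ with $p_0(0)=\ell$. Each $e\in V$ gets the state $p_0(e)$.
\item Every other element gets an independent uniform state in $\mathbb{F}_q$.
\end{itemize}
A realization $\phi$ in the support of $\mathcal{D}$ determines its leaf $\ell$, and we set $f(S,\phi)=f_\ell(S)$. For other realizations we set $f=0$.

Let $u$ have depth $j\ge1$. A set of $b_jm$ elements of $H(K_u)$ \emph{certifies} $u$ if $\phi-\chi_u$ agrees on it with a polynomial of degree less than $(b_j-\eta)m$. A realization is \emph{clean} if no node outside its path is certified. Our prior is $\mathcal{D}$ conditioned on being clean.

\begin{lemma}\label{lma:utility}
The masks can be chosen so that a realization drawn from $\mathcal{D}$ is clean with probability $1-o(1)$. Under the resulting prior, $f$ takes values in $[0,3\kappa]$ and is both pointwise submodular and adaptive submodular. For every $W$, the optimal policy for $\I_W$ satisfies $f_{\avg}(\pi_{\opt})\ge\kappa(B+1/2)$.
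\end{lemma}

\subsection{The Approximation Ratio of an Arbitrary Policy}

Let $u$ be a child of $v$. We call $u$ \emph{typical} for a profile $x$ if $|\avg_Y(x)-\avg_{A_v}(x)|\le\eta$ for each of the following sets $Y$: the $u$-cells (if $u$ is internal), and the sets $A_w$ and $K_w$ where $w$ is $u$ or a descendant of $u$. The next lemma says that load placed without knowledge of $u$ is spread evenly over these sets.

\begin{lemma}\label{lma:typical}
For every profile and every internal node, at most a $1/(10^3kL)$ fraction of the children are not typical.
\end{lemma}

Consequently, a policy restricted to public sets arms the nodes of the hidden path as it discovers them. If it commits before reaching the leaf, then \eqref{eq:adm} leaves part of its budget unused or wasted. If it reaches the leaf, then it has placed average load at least $Ly$ on $A_\ell$. Both outcomes are costly:

\begin{lemma}\label{lma:policy}
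Let $\Phi$ be drawn from $\mathcal{D}$. Every deterministic policy whose selected set is always public has expected utility at most $B+\frac12-\frac{yL}{48k}$.
\end{lemma}

Finally, an algorithm with few queries is unlikely to find any independent set that is not public. Combining the above lemmas gives our main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large integer $k$ and infinitely many $n$. There exist a ground set of size $n$, a prior with at most $2n$ states, and a non-negative utility that is both adaptive submodular and pointwise submodular, such that every randomized adaptive algorithm making at most $2^{n/(4k^2)}$ independence queries has ratio at least
\[
k+c_0\,\frac{\ln k}{\ln\ln k}
\]
on some $k$-system over this ground set.
\end{theorem}

\textbf{Discussion of Theorem~\ref{thm:lower}:} The utility and the prior are fixed before the algorithm. The theorem therefore applies whatever access to them is allowed, including sampling and simulation of future observations. The proof of Lemma~\ref{lma:utility} also shows that a policy knows the exact gain of every element before selecting it. On the other hand, the result is asymptotic. We have not optimized $c_0$, and the smallest $n$ that we use grows like a tower in $L$.

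\section{Complementary Upper Bounds}\label{sec:upper}

The symbols introduced in Section~\ref{sec:lower} are not used in this section.

\subsection{A Randomized Policy}

The policy of \citet{han2021} gives each element a single random chance to be selected. \RG\ (Algorithm~\ref{alg:retry}) gives it up to $a$ chances, and discounts its priority after each rejection. Repeated discounted offers are also used by \citet{aggarwal2026} in the non-adaptive streaming setting, and the exponential form of the discount is familiar from online matching \citep{mehta2007}. We write $\pi$ for the resulting policy.

\begin{algorithm}[t]
\caption{\RG$(a,s)$, for integers $a\ge1$ and $s\ge2$}
\label{alg:retry}
\begin{algorithmic}[1]
\STATE $p\gets1/(as)$; $\ \delta\gets(1+kp)^{-a}$; $\ g_i\gets1-\delta(1+kp)^i$ for $i=0,\dots,a$
\STATE $S\gets\emptyset$; $\ \psi\gets\emptyset$; $\ i_e\gets0$ for all $e\in\N$
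\WHILE{$C=\{e\notin S: i_e<a,\ S+e\in\I,\ \Delta(e\mid\psi)>0\}$ is not empty}
\STATE choose $e\in C$ maximizing the priority $g_{i_e}\Delta(e\mid\psi)$
\STATE \textbf{with} probability $p$ \textbf{do} add $e$ to $S$, observe $\Phi(e)$ and record it in $\psi$
\STATE \textbf{otherwise} $i_e\gets i_e+1$
\ENDWHILE
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

The discount splits each gain into two parts. One pays for the optimal elements that become infeasible, and the other pays for those that are rejected.

\begin{lemma}\label{lma:charge}
We have $f_{\avg}(\pi@\pi_{\opt})\le\big(1+\frac{k}{1-\delta}\big)f_{\avg}(\pi)$.
\end{lemma}

For the other direction, we apply the two-copy argument of \citet{tang2021} to $s$ disjoint copies of $\pi$.

\begin{lemma}\label{lma:harm}
We have $f_{\avg}(\pi@\pi_{\opt})\ge(1-1/s)f_{\avg}(\pi_{\opt})$.
\end{lemma}

\begin{theorem}\label{thm:upper}
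Let $k\ge3$, $a=\lceil\ln^2k\rceil$ and $s=\lfloor k/\ln k\rfloor$. For every non-negative adaptive submodular utility and every $k$-system, \RG\ has ratio at most $k+\ln k+\mathcal{O}(1)$. It uses $\mathcal{O}(nr)$ queries to $\Delta$ and $\I$.
\end{theorem}

\subsection{The Case of a Known Realization}

If the realization is known, an algorithm can run greedy many times before selecting anything. It can then raise the prices of elements that are chosen too often. This is the Lagrangian idea behind the convex decompositions of \citet{carr2002}, and we implement it by projected gradient steps \citep{zinkevich2003}.

\begin{theorem}\label{thm:known}
For every $\epsilon>0$, Problem~\eqref{pb:basic} with a $k$-system constraint admits a deterministic algorithm with ratio $k+2+1/k+\epsilon$ that makes $\mathrm{poly}(n,k,1/\epsilon)$ queries.
\end{theorem}

\textbf{Remark:} Theorem~\ref{thm:known} applies to each realization of the instances in Theorem~\ref{thm:lower}. On those instances, advance knowledge of $\Phi$ gives ratio $k+\mathcal{O}(1)$, and unlimited queries give ratio $1$. The unbounded additive loss appears only when both are withheld.

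\section{Conclusion}

We have shown that the optimal ratio for non-monotone adaptive submodular maximization with a $k$-system constraint lies between $k+\Omega(\log k/\log\log k)$ and $k+\ln k+\mathcal{O}(1)$. In particular, no use of randomization lets an efficient policy come within an additive constant of the best non-adaptive guarantee. We leave open the remaining factor of $\log\log k$, and whether a similar lower bound holds when the states are independent.

\appendix

\section{Missing Proofs from Section~\ref{sec:lower}}

We first record two estimates, valid for every profile and every internal node $v$ of depth $j$. The integrand of $T_{v,P}$ is at most $2\Lambda$, and the region removed from $A_v$ has measure at most $J\alpha_j/D$. By \eqref{eq:param},
\begin{equation}\label{eq:TP}
0\le\xi_v(A_v)+\lambda\sum_{u\in P}\xi_v(F_u)-T_{v,P}\le2\lambda y\alpha_j.
\end{equation}
The term $\lambda\sum_{u\in P}\xi_v(F_u)$ lies between $0$ and $\lambda J\Lambda\alpha_j=y\alpha_j$. Therefore
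\begin{equation}\label{eq:T}
|T_v-\xi_v(A_v)|\le y\alpha_j.
\end{equation}

\subsection{Proof of Lemma~\ref{lma:block}}

\begin{proof}
Let $d=B-|x|$. Since $\mu(R_\ell)=B$, we may assume $d>0$. Unless stated otherwise, $\sigma_v,\nu_v,\xi_v,T_v$ and the word ``armed'' refer to $x$. If $v$ is armed, then $\nu_v\ge0$ and $x(K_{v_i})\ge iy\mu(K_{v_i})$ along its path. Hence
\begin{equation}\label{eq:slack}
\sigma_v\ge d+\nu_v(A_v)\qquad\text{for every armed }v.
\end{equation}

Let $\omega$ be a blocked type with $x(\omega)<\Lambda$, and let $x'=x+\eta\one_{\{\omega\}}$. Both $|x|$ and $B$ are multiples of $\eta/|\Omega|$, so $|x'|\le B$. Thus some internal node $v$ is armed for $x'$ and violates \eqref{eq:adm} for $x'$. We call $v$ a \emph{witness} for $\omega$. Let $j$ be its depth, and let $\xi'_v$ denote $\xi_v$ for the profile $x'$. By \eqref{eq:T} and $y\le c/2$, either violation gives $\sigma_v(x')<\xi'_v(A_v)+c\alpha_j$. Passing from $x'$ to $x$ changes each side by at most $\eta$, so
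\begin{equation}\label{eq:witness}
\sigma_v\le\xi_v(A_v)+2c\alpha_j\qquad\text{for every witness $v$ of depth $j$.}
\end{equation}

Call an internal node $u$ of depth $i+1\ge1$ \emph{heavy} if $\sigma_u\le y\alpha_i$. If $w$ is the parent of $u$, then $\beta_{i+1}-\beta_i=(1-\theta)y\alpha_i-iy\mu(F_u)$. This gives $\sigma_u=\sigma_w-\nu_w(F_u)-(1-\theta)y\alpha_i$. Together with \eqref{eq:slack}, we obtain for a heavy child $u$ of an armed node $w$ that
\begin{equation}\label{eq:heavy}
\nu_w(F_u)\ge\sigma_w-2y\alpha_i\qquad\text{and}\qquad\nu_w(A_w\setminus F_u)\le2y\alpha_i.
\end{equation}

\emph{Step 1: an armed node has at most one heavy child.}
Suppose that an armed node $w$ of depth $i$ has two heavy children $u,u'$. By \eqref{eq:heavy}, $\nu_w(F_u\cap F_{u'})\ge\sigma_w-4y\alpha_i$. We have $\xi_w\ge\nu_w-1$ and $\mu(F_u\cap F_{u'})=\theta^2\alpha_i$. So \eqref{eq:T} gives $T_w\ge\sigma_w-(5y+\theta^2)\alpha_i$. Since $5y+\theta^2<c/2$, this contradicts \eqref{eq:adm}.

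\emph{Step 2: if $v$ is a witness of depth $j$, then $v_1,\dots,v_j$ are heavy.}
Let $u=v_{i+1}$ with $i<j$. By \eqref{eq:witness}, $\sigma_v\le2\Lambda\alpha_j\le2\Lambda\alpha_{i+1}$. The sets $R_v\setminus R_u$, $K_{v_{i+2}},\dots,K_{v_j}$ and $A_v$ are disjoint subsets of $A_u$. Hence
\[
\sigma_u-\sigma_v=x(R_v\setminus R_u)+\beta_j-\beta_{i+1}\le\Lambda\alpha_{i+1}+Ly\alpha_{i+1}\le2\Lambda\alpha_{i+1}.
\]
So $\sigma_u\le4\Lambda\alpha_i/D\le y\alpha_i$.

\emph{Step 3: the armed witnesses lie on one path, and the other witnesses block at most one cell.}
Start at the root, and move to the heavy child as long as the current node is armed and has one. By Step~1 this defines a unique path. The ancestors of an armed node are armed, so Step~2 places every armed witness on this path.

Now let $v$ be a witness for $\omega$ that is not armed, and let $u=v_i$ be the first node on the path to $v$ that is not armed. By Step~2, $u$ is the last node of the path just defined, so it does not depend on $\omega$ or $v$. Its parent is armed, so some $u$-cell $C^*$ has $\avg_{C^*}(x)<iy$. Fix one such cell. Since $u$ becomes armed when the load of $\omega$ is raised, we have $\omega\in C^*$. Thus all types with a witness that is not armed lie in $C^*$, and $\mu(C^*)\le\eta$. If there are no such types, put $C^*=\emptyset$.

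\emph{Step 4: if $v$ is an armed witness for $\omega\in A_v$, then $\nu_v(\omega)\ge1/2$. If moreover $v$ has a heavy child $u$, then $\omega\notin A_u$.}
Let $j$ be the depth of $v$, and let $x'$ and $\xi'_v$ be as above. Since $\omega\notin R_v$, we have $\sigma_v(x')=\sigma_v$. So it is the second inequality of \eqref{eq:adm} that fails for $x'$, and
\begin{equation}\label{eq:increase}
T_v(x')>\sigma_v-c\alpha_j/2\ge\max\{T_v(x),c\alpha_j/2\}.
\end{equation}
In particular $\xi'_v\ne\xi_v$. This requires $\nu_v(\omega)+\eta>1$, which proves the first claim.

Let $u$ be a heavy child of $v$, and let $t=\xi'_v(A_v)$. By \eqref{eq:T} and \eqref{eq:increase}, $t\ge(c/2-y)\alpha_j\ge12y\alpha_j$. By \eqref{eq:heavy}, $\xi'_v(A_v\setminus F_u)\le2y\alpha_j+\eta\le t/4$. Hence $\xi'_v(F_u)\ge3t/4$.

Let $P$ attain the maximum in $T_v(x')$. Under the uniform distribution on $A_v$, the function $G=\frac1J\sum_{s\in P}\one_{F_s}$ has mean $\theta$ and variance at most $1/J$. Therefore
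\[
\frac1J\sum_{s\in P}\xi'_v(F_s)\le\theta t+\Lambda\int_{A_v}|G-\theta|\,d\mu\le\theta t+\frac{\Lambda\alpha_j}{\sqrt J}=\theta t+y\alpha_j\le\frac t2.
\]
So some $s\in P$ has $\xi'_v(F_s)\le t/2$. If $u\notin P$, then by \eqref{eq:TP} replacing $s$ with $u$ increases $T_{v,P}(x')$ by at least $\lambda t/4-2\lambda y\alpha_j>0$. Hence $u\in P$. If $\omega\in A_u$, then the whole $v$-cell of $\omega$ lies outside the domain of integration of $T_{v,P}$. This gives $T_v(x')=T_{v,P}(x)\le T_v(x)$, contradicting \eqref{eq:increase}.

\emph{Step 5: counting the blocked types.}
Suppose first that no witness is armed. Then every blocked type lies in $\{x=\Lambda\}\cup C^*$. The first set has measure at most $|x|/\Lambda\le|x|/2$. If $C^*\ne\emptyset$, then the root has a heavy child, and \eqref{eq:heavy} gives $|x|\ge B-2y\ge2\eta\ge2\mu(C^*)$. The lemma follows in this case.

Otherwise, let $v$ be the deepest armed witness, and let $j$ be its depth. Combining \eqref{eq:slack} with \eqref{eq:witness} gives
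\[
d+\int_{A_v}\min\{\nu_v,1\}\,d\mu\le2c\alpha_j.
\]
So $d\le2c\alpha_j$, and the set $Y=\{\omega\in A_v:\nu_v(\omega)\ge1/2\}$ has measure at most $4c\alpha_j$. On each $v$-cell in $A_v\setminus Y$, the average of $x$ is at most $jy+1/2\le L$. Hence the types in $A_v\setminus Y$ with load $\Lambda$ have measure at most $L\alpha_j/\Lambda=y\alpha_j$.

By Step~3, every other armed witness is an ancestor $v_i$ of $v$. Its child $v_{i+1}$ is heavy and $A_v\subseteq A_{v_{i+1}}$, so by Step~4 it is not a witness for any type in $A_v$. Also by Step~4, the types in $A_v$ with witness $v$ lie in $Y$. Including $C^*$, the blocked types in $A_v$ therefore have measure at most $(4c+2y)\alpha_j$.

Let $u$ be the first node on the path to $\ell$ that is not among $v_0,\dots,v_j$. It exists because $v$ is internal. Its parent is one of $v_0,\dots,v_j$, and membership in $A_v$ does not depend on the label of $u$. Hence $\mu(R_\ell\cap A_v)\ge\mu(F_u\cap A_v)=\theta\alpha_j$. The unblocked types in $R_\ell$ thus have measure at least $(\theta-4c-2y)\alpha_j\ge2c\alpha_j\ge d$, and the blocked ones have measure at most $B-d=|x|$.
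\end{proof}

\subsection{Proof of Lemma~\ref{lma:system}}

\begin{proof}
Note that a set $S$ with $|z_S|\le2/3$ is compatible with every $a\in\X$.

Let $|S|\le\eta m$. Condition (i) of Definition~\ref{def:public} is immediate, so it suffices to show $\bar x_S\in\X$. An armed non-root node would require $|\bar x_S|\ge y/2>\eta$. At the root, the slack is $B\ge\theta$, and $T_{\mathrm{root}}\le\eta+y$ by \eqref{eq:T}. So \eqref{eq:adm} holds and $S$ is public.

The family $\I_W$ is down-closed. Let $S\ne S'$ be bases of the same set. Then $S'\setminus S$ is non-empty, and $S+e\notin\I_W$ for each $e\in S'\setminus S$. In particular $|S|\ge\eta m$. If $|S'|\le(B+1)m$, then $|S'|\le2m\le k\eta m\le k|S|$. So assume $S'\subseteq O_\ell$ for some leaf $\ell$. If $|S|\ge(B+1)m$, then $|S'|\le\kappa|S|$. So assume also $|S|<(B+1)m$. Then $S\not\subseteq W$, since otherwise every element of $W$ could be added to $S$. Hence $S$ is public.

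We claim that the types of the elements of $S'\setminus S$ have total measure at most $|S|/m$, where the measures in $\Omega$ and $\Gamma$ are added.
\begin{itemize}
\item Suppose $|z_S|\ge2/3$. Fix $a$ as in condition (ii), and a half $\Gamma_a^i$ with $z_S(\Gamma_a^i)\le1/3$. Any element with type in the other half can be added to $S$. So the measure is at most $\mu(R_\ell)+1/2\le2/3\le|S|/m$.
\item Suppose $|z_S|<2/3$. Then every $S+e$ is compatible with all of $\X$, and any element of $V$ can be added to $S$. If $|x_S|=B$, the claim follows from $\mu(R_\ell)=B$. If $|x_S|<B$, let $e\in H\setminus S$ have a type $\omega$ that is not blocked for $\bar x_S$. Then $x_S(\omega)<\Lambda$. Adding $e$ raises this load by $|\Omega|/m$, which divides both $\eta$ and $\Lambda$. So the load of $\omega$ remains at most $\Lambda$, and $\bar x_{S+e}\le\bar x_S+\eta\one_{\{\omega\}}\in\X$. Thus $S+e$ is public. The claim now follows from Lemma~\ref{lma:block} and $|\bar x_S|\le|S|/m$.
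\end{itemize}
Types of total measure $t$ contain exactly $\kappa mt$ elements of $W$. Hence $|S'\setminus S|\le\kappa|S|$, and $|S'|\le k|S|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:utility}}

\begin{proof}
Choose all masks uniformly and independently. If $u$ is outside the path, then $\chi_u$ is independent of the realization, so $\Phi-\chi_u$ is uniform. A fixed set then certifies $u$ with probability at most $q^{-\eta m}$. The number of nodes depends only on $k$, and $2^nq^{-\eta m}\to0$ because $q>n=4\kappa m$. By the union bound and averaging, some choice of masks makes the realization clean with probability $1-o(1)$.

We have $0\le h_\ell(x_S)\le|x_S|$ because the sets $K_{v_j}$ are disjoint, and $0\le\avg_{A_\ell}(x_S)\le2\kappa$. So $0\le f_\ell\le3\kappa$. The function $h_\ell(x_S)$ is submodular, since it is a sum of concave functions of the sizes of intersections with fixed sets. The functions $(|z_S|-5/6)_+$ and $\avg_{A_\ell}(x_S)$ are non-negative, non-decreasing and supermodular, so their product is supermodular. Hence $f_\ell$ is submodular.

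Next we show that, for a clean realization, the states of $S$ determine $f_\ell(e\mid S)$ for every $e$. The $j$-th subtracted term in $h_\ell$ contributes to this marginal only if $|S\cap H(K_{v_j})|\ge b_jm$. The path nodes with this property are exactly the nodes certified by a subset of $S$, so they are determined by the states of $S$. The last term of $f_\ell$ contributes only if $|S\cap V|\ge5m/6$. In that case the states of $S\cap V$ determine $p_0$, and hence $\ell$.

It follows that $\Delta(e\mid\psi)=f_\ell(e\mid\dom(\psi))$ for the leaf $\ell$ of any clean $\phi\sim\psi$. If $\psi'$ extends $\psi$, take a clean $\phi\sim\psi'$ and apply the submodularity of its $f_\ell$. This proves adaptive submodularity.

Finally, consider the policy that selects the $\kappa m$ elements of $W\cap V$, recovers $\ell$ from their states, and selects the rest of $O_\ell$. It is feasible for $\I_W$. Since $R_\ell$ is disjoint from $A_\ell$ and from every $K_{v_j}$, it obtains $f_\ell(O_\ell)=\kappa B+\kappa/2$.
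\end{proof}

\subsection{Proof of Lemma~\ref{lma:typical}}

\begin{proof}
Let $x$ be the profile and let $v$ have depth $j-1$. We work with the uniform distribution on $A_v$. For each child $u$ that is not typical, choose a set $Y_u$ violating the definition, and let $\rho_u$ be its probability. Then $D^{-M_j-L}\le\rho_u<1$. Within $A_v$, membership in $Y_u$ depends only on the labels in the subtree of $u$. These subtrees are disjoint, so the functions $(\one_{Y_u}-\rho_u)/\sqrt{\rho_u(1-\rho_u)}$ are orthonormal. The squared inner product of $x$ with such a function is
\[
\frac{\rho_u}{1-\rho_u}\big(\avg_{Y_u}(x)-\avg_{A_v}(x)\big)^2\ge D^{-M_j-L}\eta^2=D^{-M_j-3L}.
\]
By Bessel's inequality and $0\le x\le\Lambda$, there are at most $\Lambda^2D^{M_j+3L}=M_{j-1}/(10^3kL)$ such children.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:policy}}

\begin{proof}
We let the policy stop on any history that is impossible under $\mathcal{D}$, so that it is defined for all state vectors. Time is measured by the number of selections.

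\emph{The commitment.} Let $\tau^*$ be the first time at which the selected set $S$ has $|z_S|=3/4$, and let $\mathcal{L}$ be the set of all $a\in\X$ compatible with $S$ at that time. If there is no such time, let $\tau^*$ be the end of the run, and let $\mathcal{L}$ contain only the final profile. Compatibility passes to subsets, so in both cases the final profile is at most some $a\in\mathcal{L}$.

In the first case, each $a\in\mathcal{L}$ satisfies $|z_S(\Gamma_a^0)-z_S(\Gamma_a^1)|\ge3/4-2/3=1/12$. The functions $\one_{\Gamma_a^0}-\one_{\Gamma_a^1}$ are orthonormal, and $\int z_S^2\le2\kappa\cdot3/4$. By Bessel's inequality, $|\mathcal{L}|\le216\kappa$. This bound is trivial in the second case.

\emph{The path is typical.} For $j\in[L]$, let $\tau_j$ be the first time at which $\avg_{A_{v_{j-1}}}(\bar x_S)\ge jy+\eta$, or $\infty$ if there is none. The \emph{$j$-th transcript} lists the selections and observed states up to time $\min\{\tau_j,\tau^*\}$. Its \emph{recorded profiles} are the profile at that time and, if $\tau^*<\tau_j$, the members of $\mathcal{L}$. There are at most $216k$ of them, and they are determined by the transcript and $v_{j-1}$. Let $\mathcal{E}_j$ be the event that $v_j$ is typical for all of them. We claim that
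\begin{equation}\label{eq:good}
\Pr\nolimits_{\mathcal{D}}[\mathcal{E}_j]\ge1-\frac1{2L}.
\end{equation}

Define $\mathcal{D}_j$ like $\mathcal{D}$, except that all elements outside $H(K_{v_1}\cup\dots\cup K_{v_{j-1}})$ receive independent uniform states. Under $\mathcal{D}_j$, given $v_{j-1}$, the node $v_j$ is a uniform child independent of the $j$-th transcript. By Lemma~\ref{lma:typical}, $\mathcal{E}_j$ fails under $\mathcal{D}_j$ with probability at most $216k/(10^3kL)\le1/(2L)$.

Now fix a leaf and a $j$-th transcript for which $\mathcal{E}_j$ holds, and let $S$ be the set selected in that transcript. One selection raises the profile by at most $\eta$ at one type, so $\avg_{A_{v_{j-1}}}(\bar x_S)\le jy+2\eta$. By typicality and \eqref{eq:round}, for every $i\ge j$,
\[
x_S(K_{v_i})\le(jy+3\eta)\mu(K_{v_i})+2\eta\le b_i-\eta.
\]
Also $|S\cap V|\le3m/4$. The values of $p_i$ at any $(b_i-\eta)m$ points are independent and uniform, and so are the values of $p_0$ at any $3m/4$ non-zero points. Given the leaf, the states of this fixed set $S$ therefore have the same joint distribution under $\mathcal{D}$ and $\mathcal{D}_j$. Since the policy is deterministic, the transcript occurs exactly when $S$ has the listed states. So it has the same probability under both distributions. Summing over all such leaves and transcripts gives $\Pr_{\mathcal{D}}[\mathcal{E}_j]=\Pr_{\mathcal{D}_j}[\mathcal{E}_j]$, which proves \eqref{eq:good}.

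\emph{The loss.} From now on, $S$ is the final set. The expression defining $f_\ell$ is non-decreasing in $|z_S|$. We replace $|z_S|$ by its upper bound $B+1-|x_S|$, which is at least $1$, and use $h_\ell(x_S)\le|x_S|$. This gives
\begin{equation}\label{eq:loss}
f_\ell(S)\le B+\frac12-\frac{B-h_\ell(x_S)}2-\frac{\avg_{A_\ell}(x_S)}{24\kappa}.
\end{equation}
Both subtracted terms are non-negative. By \eqref{eq:good}, all the events $\mathcal{E}_j$ hold together with probability at least $1/2$. It suffices to show that, in this case, one of the two terms is at least $yL/(24k)$.

Let $j\in\{0,\dots,L\}$ be the largest index such that $\tau_i\le\tau^*$ for all $i\in[j]$. If $j=L$, then $\mathcal{E}_L$ shows that the average load on $A_\ell$ is at least $Ly$ at time $\tau_L$. Loads only grow, so the last term of \eqref{eq:loss} is large enough.

Suppose $j<L$, and put $v=v_j$ and $u=v_{j+1}$. Choose $a\in\mathcal{L}$ with $\bar x_S\le a$. For each $i\in[j]$, the event $\mathcal{E}_i$ shows that the profile at time $\tau_i$ has average at least $iy$ on every $v_i$-cell. So $v$ is armed for $a$. Since $\tau^*<\tau_{j+1}$, the event $\mathcal{E}_{j+1}$ shows that $u$ is typical for $a$. There are two cases.
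\begin{itemize}
\item If $\avg_{A_v}(a)\le(j+2)y$, then the first inequality of \eqref{eq:adm} gives
\[
h_\ell(a)\le a(R_v)+\sum_{i\in[j]}b_i+(j+2)y\alpha_j=B-\sigma_v(a)+2y\alpha_j+6j\eta\le B-(c-2y)\alpha_j+6L\eta.
\]
\item If $\avg_{A_v}(a)>(j+2)y$, then typicality gives $a(K_u)-b_{j+1}\ge(y-\eta)\mu(K_u)-6\eta\ge y\alpha_j/2-7\eta$. Since $|a|\le B$, we get $h_\ell(a)\le B-y\alpha_j/2+7\eta$.
\end{itemize}
The function $h_\ell$ is non-decreasing, and raising its argument increases it by at most the added mass. By \eqref{eq:round} and \eqref{eq:param}, in both cases
\[
h_\ell(x_S)\le h_\ell(a)+2\eta\le B-y\alpha_j/2+9L\eta\le B-yD\eta/2+9L\eta\le B-L\eta.
\]
Hence $(B-h_\ell(x_S))/2\ge L\eta/2\ge L/k$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Use the utility and prior of Lemma~\ref{lma:utility}, which do not depend on $W$. Consider an algorithm with at most $2^{n/(4k^2)}\le2^{\eta m/2}$ independence queries. Its \emph{public run} answers every independence query according to $\mathcal{P}$. We stop this run just before it exceeds the query bound or makes its selected set non-public. We also treat it as stopped if it never selects another element.

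For fixed coins, the public run is a deterministic policy as in Lemma~\ref{lma:policy}. The prior is within total variation distance $o(1)$ of $\mathcal{D}$, and $f\le3\kappa$. So the public run has expected utility at most $B+\frac12-\frac{yL}{48k}+o(1)$ under the prior.

Fix the coins and the realization. The public run does not depend on $W$. Consider the sets that it queries, together with the non-public set that it attempts to select, if there is one. The algorithm only selects independent sets, so its run on $\I_W$ coincides with the public run unless one of these sets lies in $\I_W\setminus\mathcal{P}$. By Lemma~\ref{lma:system}, such a set is a subset of $W$ with more than $\eta m$ elements. A fixed set of that size lies in $W$ with probability at most $2^{-\eta m}$. The two runs therefore differ with probability at most $(2^{\eta m/2}+1)2^{-\eta m}=o(1)$.

These error terms do not depend on the algorithm. For every large $m$, averaging over $W$ thus yields a $k$-system $\I_W$ on which the algorithm has expected utility at most $B+\frac12-\frac{yL}{50k}$. By Lemma~\ref{lma:utility} and $B+\frac12\le1$, its ratio on this instance is at least
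\[
\frac{\kappa(B+\frac12)}{B+\frac12-\frac{yL}{50k}}\ge\kappa\Big(1+\frac{yL}{50k}\Big)\ge k-1+\frac{yL}{100}.
\]
Since $L=\Theta(\log k/\log\log k)$, the theorem follows.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}

We use the standard charging argument for $k$-systems \citep[see][]{calinescu2011} in the following form.

\begin{lemma}\label{lma:greedy}
Let $S=\{e_1,\dots,e_t\}$ and $O'$ be disjoint independent sets of a $k$-system, with $S+e\notin\I$ for all $e\in O'$. Let $w_1\ge\dots\ge w_t\ge0$. Suppose that each $e\in O'$ has a weight $w(e)$ such that $w(e)\le w_i$ whenever $\{e_1,\dots,e_{i-1},e\}\in\I$. Then $\sum_{e\in O'}w(e)\le k\sum_{i\in[t]}w_i$.
\end{lemma}

\begin{proof}
Let $i(e)\in[t]$ be the least $i$ with $\{e_1,\dots,e_i,e\}\notin\I$, so that $w(e)\le w_{i(e)}$. Let $O_i=\{e\in O':i(e)\le i\}$. The set $\{e_1,\dots,e_i\}$ is a base of its union with $O_i$, so $|O_i|\le ki$. With $w_{t+1}=0$, we get $\sum_ew_{i(e)}=\sum_i(w_i-w_{i+1})|O_i|\le k\sum_iw_i$.
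\end{proof}

We also use the following observation. Conditioned on the coins of a policy and on its observations $\psi$ so far, $\Phi$ follows the prior conditioned on $\Phi\sim\psi$. So the expected gain of a selection $e$ equals the expectation of $\Delta(e\mid\psi)$. This applies to concatenated policies as well, with $\psi$ containing all observations.

\subsection{Proof of Lemma~\ref{lma:charge}}

\begin{proof}
Let $S$, $\psi$ and $i_e$ denote their final values, and let $O$ be the set selected by $\pi_{\opt}$. Put $\Delta_e=\Delta(e\mid\psi)$ and $O^+=\{e\in O\setminus S:\Delta_e>0\}$. By the observation above and adaptive submodularity,
\begin{equation}\label{eq:concat}
f_{\avg}(\pi@\pi_{\opt})-f_{\avg}(\pi)\le\E\Big[\sum\nolimits_{e\in O^+}\Delta_e\Big].
\end{equation}

In iteration $t$, let $g^{(t)}$ and $\Delta^{(t)}$ be the discount and the expected marginal gain of the chosen element, and let $X_t$ indicate that it is selected. The candidate set only shrinks and positive priorities only decrease, so $g^{(t)}\Delta^{(t)}$ is non-increasing in $t$.

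An element $e\in O^+$ with $i_e<a$ satisfies $S+e\notin\I$. Whenever it could be added to the current set, it was a candidate with priority at least $g_{i_e}\Delta_e$. Since $g_a=0$, Lemma~\ref{lma:greedy} gives
\[
\sum\nolimits_{e\in O^+}g_{i_e}\Delta_e\le k\sum\nolimits_tX_tg^{(t)}\Delta^{(t)}.
\]
Each $e\in O^+$ was chosen once with each of the discounts $g_0,\dots,g_{i_e-1}$, and its expected marginal gain was at least $\Delta_e$ each time. Summing a geometric series shows that $g_i+kp\sum_{l<i}(1-g_l)=1-\delta$ for every $i$. Therefore
\[
(1-\delta)\sum\nolimits_{e\in O^+}\Delta_e\le k\sum\nolimits_tX_tg^{(t)}\Delta^{(t)}+kp\sum\nolimits_t(1-g^{(t)})\Delta^{(t)}.
\]
Given the past, $X_t$ has mean $p$. So the expectation of the right-hand side is $k\,\E[\sum_tX_t\Delta^{(t)}]\le kf_{\avg}(\pi)$. Combining this with \eqref{eq:concat} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:harm}}

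\begin{proof}
Draw the $a$ coins of each element in advance. The probability that at least one succeeds is at most $ap=1/s$. We can therefore couple $s$ such coin sequences so that at most one contains a success. Doing this independently for all elements gives copies $\pi_1,\dots,\pi_s$ of $\pi$ that always select disjoint sets.

Let $\Pi_i=\pi_{\opt}@\pi_1@\cdots@\pi_i$. Both $f_{\avg}(\Pi_i)-f_{\avg}(\Pi_{i-1})$ and $f_{\avg}(\pi_{\opt}@\pi_i)-f_{\avg}(\pi_{\opt})$ are expected sums of conditional marginal gains. By disjointness, both sums range over the elements selected by $\pi_i$ and not by $\pi_{\opt}$. The first conditions on larger partial realizations, so adaptive submodularity bounds it by the second. Summing over $i$ gives
\[
0\le f_{\avg}(\Pi_s)\le f_{\avg}(\pi_{\opt})+s\big(f_{\avg}(\pi_{\opt}@\pi)-f_{\avg}(\pi_{\opt})\big).
\]
The policies $\pi_{\opt}@\pi$ and $\pi@\pi_{\opt}$ select the same set, so the lemma follows.
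\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemmas~\ref{lma:charge} and~\ref{lma:harm}, the ratio is at most $\frac{s}{s-1}\big(1+\frac k{1-\delta}\big)$. Since $kp\ge(\ln k)/a$ and $\ln(1+t)\ge t-t^2/2$ for $t\ge0$,
\[
\delta\le\exp\Big(-\ln k+\frac{\ln^2k}{2a}\Big)\le\frac2k.
\]
The ratio is thus at most $\big(1+\frac{\ln k}k+\mathcal{O}(\frac{\ln^2k}{k^2})\big)(k+\mathcal{O}(1))=k+\ln k+\mathcal{O}(1)$. New queries are needed only at the start and after each of the at most $r$ selections.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

We need the following result of \citet{buchbinder2014}. If $g$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $p$, then $\E[g(X)]\ge(1-p)g(\emptyset)$.

\begin{proof}
Let $O$ be an optimal set and let $M=\max\{f(X):X\in\I,\,|X|\le1\}\le f(O)$. If $M=0$, then $f(O)=0$ by submodularity. Otherwise, for $\zeta\in(0,1/4)$, put
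\[
\gamma=\frac{\zeta M}{(k+1)n},\qquad T=\Big\lceil\frac{2(k+1)n}{\zeta^2}\Big\rceil.
\]
Start with the price vector $\rho_1=0\in\mathbb{R}^{\N}$. In round $t\in[T]$, run greedy on $g_t(S)=f(S)-\sum_{e\in S}\rho_t(e)$: repeatedly add the feasible element of largest marginal gain, as long as that gain is positive. Let $S_t$ be the result, and set
\[
d_t=\one_{S_t}-\tfrac1{k+1}\one_{\N},\qquad\rho_{t+1}=(\rho_t+\gamma d_t)_+.
\]
Return the set $S_t$ with the largest value of $f$.

Apply Lemma~\ref{lma:greedy} to the elements of $O\setminus S_t$ with positive marginal gain at $S_t$. With submodularity and $g_t(\emptyset)\ge0$, it gives $g_t(O\cup S_t)\le(k+1)g_t(S_t)$. Since prices are non-negative,
\begin{equation}\label{eq:price}
(k+1)f(S_t)\ge f(O\cup S_t)+(k+1)\langle\rho_t,d_t\rangle.
\end{equation}
We have $\|\rho_{t+1}\|^2\le\|\rho_t\|^2+2\gamma\langle\rho_t,d_t\rangle+\gamma^2n$. So the average of $\langle\rho_t,d_t\rangle$ over $t$ is at least $-\gamma n/2$.

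An element with price at least $M$ is not selected, so no price exceeds $M+\gamma\le2M$. Since $\gamma\sum_td_t(e)\le\rho_{T+1}(e)$, each element lies in at most a fraction $\frac1{k+1}+\frac{2M}{\gamma T}\le\frac1{k+1}+\zeta$ of the sets $S_t$. Average \eqref{eq:price} over $t$, and apply the quoted result to $X\mapsto f(O\cup X)$. This gives
\[
(k+1)\max_tf(S_t)\ge\Big(\frac k{k+1}-\zeta\Big)f(O)-\frac{\zeta M}2\ge\Big(\frac k{k+1}-2\zeta\Big)f(O).
\]
Taking $\zeta$ to be a small constant multiple of $\min\{\epsilon,1\}/k$ gives the ratio $(k+1)^2/k+\epsilon$, with $\mathcal{O}(Tnr)$ queries.
\end{proof}

\end{document}
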